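\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\kernel}{Ker}

\title{Convergence of a Distributed Unknown Input Observer:\\
A Short Proof and a Corrected Gain Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed unknown input observer lets every node of a sensor network estimate the state of a linear plant while knowing only some of its inputs. Zhao, Yang, Parisini, and Chen proposed such an observer for connected undirected graphs and bounded unknown inputs, using conditioned invariant subspaces with stable quotient dynamics and trivial intersection. This note proves convergence in that setting with one quadratic Lyapunov function, without changing coordinates or reducing to a subsystem. Under the original bound on the linear coupling gain, the error tends to zero for all admissible inputs if and only if the switching gain reaches an explicit threshold, and the convergence is then exponential. The originally printed bound on the switching gain is sufficient if the inputs are bounded in the $1$-norm. With the stated $\infty$-norm it can be too small, as a two-node example shows. The proof covers every instance in which the original theorem is true.
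\end{abstract}

\section{Introduction}

Distributed observers combine local measurements with communication between neighbors to recover a state that no single sensor can observe \cite{kim}. The task is harder when each node also lacks some of the signals that drive the plant, and it then calls for a distributed unknown input observer (DUIO).

Take a plant with $N$ sensor nodes,
\begin{equation}\label{eq:plant}
 \dot x=Ax+Bu,\qquad y_i=C_ix,\quad i\in\mathbf N=\{1,\dots,N\},
\end{equation}
where $x\in\R^n$ and $u\in\R^m$. Node $i$ measures $y_i$ and knows a subvector $u_i$ of $u$. The remaining entries form $\bar u_i$, and splitting the columns of $B$ in the same way gives
\begin{equation}\label{eq:split}
 Bu=B_iu_i+\bar B_i\bar u_i .
\end{equation}
The designs in \cite{yang,caowang} need $\rank(C_i\bar B_i)=\rank\bar B_i$ at every node. Zhao, Yang, Parisini, and Chen \cite{source} replace this by a joint condition on subspaces and reject the unknown inputs with a discontinuous consensus term. Their framework is developed further in \cite{bridge,extended}, and a related observer with adaptive gains is reviewed in \cite[Sec.~2]{caoyin}.

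The proof of the main result \cite[Theorem~1]{source} has four stages. It brings the error system to block triangular form, discards the decaying block, imports a positive definiteness lemma from \cite{kim}, and estimates a Lyapunov function for the remaining subsystem. The proof in \cite{bridge} uses the same reduction and the same lemma. The discarded block also occurs inside the discontinuous term, so the reduction needs a further argument, which neither paper supplies. These two proofs are the basis of comparison here; the convergence proofs for the designs in \cite{extended,caoyin} have not been examined.

This note contributes the following.
\begin{itemize}
\item A direct proof of convergence, under the structural assumptions and the linear gain bound of \cite{source}, for any switching gain that dominates the projected unknown input (Theorem~\ref{thm:main}). The first three stages above disappear, and the conclusion improves from asymptotic to exponential convergence.
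\item A correction of the switching gain. Read literally, \cite[Theorem~1]{source} is false, so it cannot be proved word for word. Proposition~\ref{prop:sharp} shows that the threshold used here is necessary, so no valid case of that theorem is lost.
\end{itemize}

The tools are classical. The Laplacian disagreement function comes from consensus theory \cite{olfati}. Matching a switching term to the gradient of a Lyapunov function is the principle of the Walcott--\.Zak observer \cite{walcott}, and it is used on networks in \cite{li} and in \cite{source} itself. The weight in the Lyapunov function is found by Finsler's lemma \cite{finsler}, whose short proof is included. The simplification lies in applying these tools to the whole error at once.

Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:geo} records what is needed about the subspaces. Section~\ref{sec:duio} contains the proof. The counterexample and a vehicle platoon are treated in Section~\ref{sec:case}, and Section~\ref{sec:con} concludes.

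\section{Preliminaries and Problem Statement}\label{sec:prel}

\subsection{Notation}
The symbol $\|\cdot\|_p$ is the $p$-norm of a vector or the induced $p$-norm of a matrix. Thus $\|M\|_\infty=\|M^\top\|_1$ is the largest absolute row sum of $M$. The smallest singular value is $\sigma_{\min}$, and $\col$ and $\diag$ form stacked and block diagonal arrays. Empty blocks are allowed and have norm zero. The function $\sign$ acts entrywise.

\subsection{A Graph Identity}
The nodes communicate over an undirected graph $\mathcal G$ with adjacency entries $a_{ij}=a_{ji}\in\{0,1\}$ and Laplacian $\Lap$. Put $H=\Lap\otimes I_n$. This matrix is symmetric, and for $e=\col(e_1,\dots,e_N)$ the $i$th block of $He$ is $\sum_j a_{ij}(e_i-e_j)$. Hence
\begin{equation}\label{eq:graph}
 e^\top He=\sum_{i<j}a_{ij}\|e_i-e_j\|_2^2 .
\end{equation}

\subsection{Problem Statement}
Node $i$ maintains an estimate $\hat x_i$ of $x$. The aim is to show that the errors $e_i=x-\hat x_i$ produced by the observer of \cite{source} tend to zero. The assumptions are numbered as in that paper.

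\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is connected.
\end{assumption}

\begin{assumption}\label{as:input}
For a known constant $\bar u_{\max}$, one has $\|\bar u_i(t)\|_\infty\le\bar u_{\max}$ for all $i\in\mathbf N$ and $t\ge0$.
\end{assumption}

Inputs are taken to be locally integrable. Those satisfying Assumption~\ref{as:input} are called \emph{admissible}.

\section{The Geometric Subspaces}\label{sec:geo}

Each node is equipped with a subspace $\W_i\subseteq\R^n$ and a gain $L_i$ such that, with $A_{L_i}=A+L_iC_i$,
\begin{equation}\label{eq:design}
\begin{gathered}
 \image\bar B_i\subseteq\W_i,\qquad A_{L_i}\W_i\subseteq\W_i,\\
 \text{$A_{L_i}$ induces a Hurwitz map on $\R^n/\W_i$.}
\end{gathered}
\end{equation}
In \cite{source}, $\W_i$ is the smallest subspace for which such a gain exists, denoted there by $\W_{g,i}^*$. Minimality plays no role below.

Let the columns of $W_i$ be an orthonormal basis of $\W_i$, and let $P_i$ be a matrix of full row rank with kernel $\W_i$. Write $W$, $P$, $A_L$, and $\bar B$ for the block diagonal matrices with blocks $W_i$, $P_i$, $A_{L_i}$, and $\bar B_i$. In matrix form, these definitions and \eqref{eq:design} read
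\begin{equation}\label{eq:structure}
\begin{aligned}
 \kernel P&=\image W, &\qquad \bar B&=WW^\top\bar B,\\
 A_LW&=W\tilde A_L, & PA_L&=\bar A_LP,
\end{aligned}
\end{equation}
where $\tilde A_L=W^\top A_LW$, and the Hurwitz matrix $\bar A_L$ represents the induced maps.

\section{Distributed Unknown Input Observer}\label{sec:duio}

With gains $\chi,\gamma>0$, the observer of \cite{source} is
\begin{equation}\label{eq:observer}
\begin{aligned}
 \dot{\hat x}_i&=A_{L_i}\hat x_i-L_iy_i+B_iu_i+W_i(\chi\zeta_i+\gamma s_i),\\
 \zeta_i&=W_i^\top\sum_{j=1}^N a_{ij}(\hat x_j-\hat x_i),\qquad s_i=\sign\zeta_i .
\end{aligned}
\end{equation}
A \emph{solution} is a locally absolutely continuous function satisfying \eqref{eq:observer} almost everywhere, where $\sign 0$ may take any value in $[-1,1]$. This includes Carath\'eodory solutions with $\sign0=0$. It also includes Filippov solutions, which exist for all $t\ge0$ because the right-hand side is a linear function of the state plus a measurable term with a locally integrable bound \cite[\S7]{filippov}.

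Stack the vectors $e_i$, $\zeta_i$, $s_i$, and $\bar u_i$ into $e$, $\zeta$, $s$, and $\bar u$. Subtracting \eqref{eq:observer} from \eqref{eq:plant} gives
\begin{equation}\label{eq:error}
\begin{gathered}
 \dot e=A_Le+W(d-\chi\zeta-\gamma s),\\
 \zeta=W^\top He,\qquad d=W^\top\bar B\bar u .
\end{gathered}
\end{equation}
The gains will be compared with the quantities
\[
 Q=W^\top HW,\qquad
 \gamma_*=\bar u_{\max}\max_{i\in\mathbf N}\|W_i^\top\bar B_i\|_\infty .
\]

\begin{assumption}\label{as:joint}
$\bigcap_{i=1}^N\W_i=\{0\}$.
\end{assumption}

\begin{remark}
This assumption is imposed just before \cite[Theorem~1]{source} and is used in its proof. Without it, \eqref{eq:graph} shows that $Q$ is singular, and the bound \eqref{eq:chi} below, which is that of \cite{source}, is undefined.
\end{remark}

\begin{theorem}\label{thm:main}
Let \eqref{eq:design} and Assumptions~\ref{as:graph} and~\ref{as:joint} hold. Then $Q$ is positive definite. If
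\begin{equation}\label{eq:chi}
 \chi>\frac{\|\tilde A_L\|_2}{\sigma_{\min}(Q)},
\end{equation}
there are $c,\lambda>0$, independent of $\gamma$ and $u$, such that every solution satisfies
\begin{equation}\label{eq:decay}
 \|e(t)\|_2\le c\exp(-\lambda t)\|e(0)\|_2,\qquad t\ge0,
\end{equation}
provided that $\|d(t)\|_\infty\le\gamma$ almost everywhere. In particular, \eqref{eq:decay} holds under Assumption~\ref{as:input} whenever $\gamma\ge\gamma_*$.
\end{theorem}

\begin{proof}
Since $\bar A_L$ is Hurwitz, there is a symmetric positive definite $S$ with $S\bar A_L+\bar A_L^\top S=-2I$. For $k>0$, set
\begin{equation}\label{eq:V}
 V(e)=\tfrac12\,e^\top He+\tfrac k2\,(Pe)^\top S(Pe).
\end{equation}
Both terms are nonnegative. If both vanish, then all $e_i$ are equal, by \eqref{eq:graph} and connectedness, and each lies in $\W_i$, so $e=0$. Thus $V$ is positive definite. So is $Q$, because $z^\top Qz=2V(Wz)$.

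By \eqref{eq:structure} and \eqref{eq:error}, $P\dot e=\bar A_LPe$. Also $\zeta^\top d\le\gamma\|\zeta\|_1=\gamma\zeta^\top s$. Hence, almost everywhere,
\begin{equation}\label{eq:Vdot}
\begin{aligned}
 \dot V&=e^\top HA_Le+\zeta^\top(d-\chi\zeta-\gamma s)-k\|Pe\|_2^2\\
 &\le q(e)-k\|Pe\|_2^2,
\end{aligned}
\end{equation}
where $q(e)=e^\top HA_Le-\chi\|W^\top He\|_2^2$.

If $Pe=0$ and $e\ne0$, then $e=Wz$ with $z\ne0$, and \eqref{eq:chi} gives
\begin{equation}\label{eq:negative}
\begin{aligned}
 q(e)&=(Qz)^\top\tilde A_Lz-\chi\|Qz\|_2^2\\
 &\le\bigl(\|\tilde A_L\|_2-\chi\sigma_{\min}(Q)\bigr)\|z\|_2\|Qz\|_2<0 .
\end{aligned}
\end{equation}
The compact sets $\{e:\|e\|_2=1,\ q(e)\ge k\|Pe\|_2^2\}$ decrease as $k$ grows. A point common to all of them would have $Pe=0$ and $q(e)\ge0$, contrary to \eqref{eq:negative}, so one of them is empty. For that $k$, the quadratic form $q(e)-k\|Pe\|_2^2$ is negative definite. Therefore $\dot V\le-2\lambda V$ for some $\lambda>0$, and \eqref{eq:decay} follows. Neither $V$ nor $q$ involves $\gamma$ or $u$, so neither do $c$ and $\lambda$.
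\end{proof}

\begin{remark}
On $\image W$, the function $2V$ is the Lyapunov function of \cite{source}, and \eqref{eq:negative} is essentially the estimate made there for the linear terms. The advantage of the extension \eqref{eq:V} is that $W^\top\nabla V(e)=\zeta$ for \emph{every} $e$. The switching term is thus always multiplied by its own argument and drops out in \eqref{eq:Vdot}. Only a continuous quadratic form is ever restricted to $\image W$, so no perturbation analysis of a discontinuous system is needed.
\end{remark}

The threshold $\gamma_*$ cannot be lowered. This fact is not used in the proof above; it serves to compare Theorem~\ref{thm:main} with the original statement.

\begin{proposition}\label{prop:sharp}
Let \eqref{eq:design} hold and let $0<\gamma<\gamma_*$. There is a constant admissible input for which no solution has $e(t)\to0$, whatever the value of $\chi$.
\end{proposition}

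\begin{proof}
Choose a node $i$ and a row $r^\top$ of $W_i^\top\bar B_i$ with $\bar u_{\max}\|r\|_1=\gamma_*$, and let $w$ be the corresponding column of $W$. Take $u_i=0$ and $\bar u_i=\bar u_{\max}\sign r$. This input is admissible, since every $\bar u_j$ is a subvector of $u$. By \eqref{eq:error},
\[
 w^\top\dot e\ge\gamma_*-\gamma+w^\top(A_L-\chi H)e
\]
almost everywhere. If $e\to0$, the right-hand side eventually exceeds $(\gamma_*-\gamma)/2$. Then $w^\top e\to\infty$, a contradiction.
\end{proof}

\begin{remark}\label{rem:printed}
Besides \eqref{eq:chi}, \cite[Theorem~1]{source} requires $\gamma>\gamma_0$, where
\[
 \gamma_0=\bar u_{\max}\max_i\|\bar B_i\|_1\,\max_i\|W_i\|_\infty .
\]
For each $i$,
\[
 \|W_i^\top\bar B_i\bar u_i\|_\infty\le\|W_i^\top\bar B_i\bar u_i\|_1
 \le\|W_i\|_\infty\|\bar B_i\|_1\|\bar u_i\|_1 .
\]
So if $\bar u_{\max}$ bounds each $\|\bar u_i\|_1$, which is the induced $\infty$-norm of the \emph{row} $\bar u_i^\top$, then Theorem~\ref{thm:main} gives convergence with exactly the printed gains.

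Under Assumption~\ref{as:input} as stated, $\gamma>\gamma_0$ is not always enough (Section~\ref{sec:counter}). Exchanging the two matrix norms repairs it, because $\|W_i^\top\bar B_i\|_\infty\le\|W_i\|_1\|\bar B_i\|_\infty$. Moreover, take any plant and gains that meet the printed hypotheses and for which the error does converge for all admissible inputs. Proposition~\ref{prop:sharp} forces $\gamma\ge\gamma_*$, so Theorem~\ref{thm:main} applies. It therefore contains every true instance of the original theorem.
\end{remark}

\section{Case Studies}\label{sec:case}

\subsection{A Counterexample to the Printed Gain}\label{sec:counter}
Join two nodes by an edge, and let $n=m=4$, $A=0$, $\bar u_{\max}=1$, and
\begin{gather*}
 B=\diag(B_0,B_0),\qquad B_0=\begin{bmatrix}2&2\\1&-1\end{bmatrix},\\
 C_1=\begin{bmatrix}I_2&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&I_2\end{bmatrix}.
\end{gather*}
Node 1 knows the first two inputs and node 2 the last two. Choose $L_i=-C_i^\top$, $W_1=C_2^\top$, and $W_2=C_1^\top$. Then $\bar B_i=W_iB_0$, $A_{L_i}W_i=0$, and both induced maps are $-I_2$, so \eqref{eq:design} holds. The subspaces intersect trivially. They equal $\image\bar B_i$, so they are the minimal ones prescribed in \cite{source}.

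Here $\tilde A_L=0$, $Q=I_4$, $\gamma_0=3$, and $\gamma_*=4$. The gains $\chi=1$ and $\gamma=7/2$ thus meet the printed conditions. Apply the admissible input $u\equiv\col(1,1,1,1)$ and put $v=\col(1,0,1,0)$. At $e=\frac12Wv$ one has $A_Le=0$, $d=4v$, $\zeta=\frac12v$, and $s=v$, so
\[
 \dot e=\bigl(4-\tfrac12-\tfrac72\bigr)Wv=0 .
\]
This nonzero error persists for all time.

\subsection{Vehicle Platoon}
In the platoon of \cite{source}, four vehicles communicate along a path. The model has $A=I_4\otimes A_0$ and $B=I_4\otimes b_0$, with
\[
 A_0=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau\end{bmatrix},\quad
 b_0=\begin{bmatrix}0\\0\\1/\tau\end{bmatrix},\quad \tau=0.07 .
\]
Each vehicle knows its own input, position, and velocity. Its own block is therefore observable and can be stabilized by a gain $L_i$ acting on that block alone. Let $W_i$ consist of the coordinate vectors of the other three vehicles. Then \eqref{eq:design} and Assumption~\ref{as:joint} hold, and $\|\tilde A_L\|_2=\|A_0\|_2=\sqrt{1+\tau^{-2}}$.

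Up to a permutation, $Q$ is block diagonal with blocks $\Lap_{(j)}\otimes I_3$, where $\Lap_{(j)}$ is $\Lap$ with row and column $j$ deleted. The least eigenvalue of $\Lap_{(j)}$ is $2-2\cos(\pi/7)$ for an end vehicle and $(3-\sqrt5)/2$ for an inner one. For admissible inputs, Theorem~\ref{thm:main} gives exponential convergence when
\[
 \chi>\frac{\sqrt{1+\tau^{-2}}}{2-2\cos(\pi/7)}\approx72.30,\qquad
 \gamma\ge\frac{\bar u_{\max}}{\tau}.
\]
The value $\chi=82.3039$ used in \cite{source} qualifies. With these bases $\gamma_0=\gamma_*$, so the printed switching gain bound is valid for this application.

\section{Conclusions}\label{sec:con}
For a connected undirected network whose subspaces satisfy \eqref{eq:design} and intersect trivially, the disagreement between neighbors plus a weighted norm of the local quotient errors is a Lyapunov function for the whole DUIO, once \eqref{eq:chi} holds and the switching gain dominates the projected unknown input. Under \eqref{eq:chi}, the error converges for all admissible inputs exactly when $\gamma\ge\gamma_*$, and it does so exponentially. The bound \eqref{eq:chi} itself is only shown to be sufficient.

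\end{document}
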